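# Sharp Gaussian Thresholds for Nonconvex Sorted ℓ₁ Minimization with General Weights at Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonconvex sorted $\ell_1$ penalty allows any nondecreasing sequence of weights, and its algorithms are only guaranteed to find local minimizers. We determine how much can be gained from the choice of weights. We work with $m$ noiseless Gaussian measurements in dimension $n$, where $L=\log(n/m)\to\infty$, and with sparsity $s\to\infty$ in the range $me^{-o(L)}\le s=O(m/L)$. We show that one scalar differential equation describes the penalty on the null space, for all weights simultaneously. Under mild conditions on the weights, this gives the sharp threshold for global recovery on a fixed support. It also gives the sharp threshold for the absence of spurious local minimizers, both on a fixed support and over all supports. We then find the optimal trade-off between these two properties. On a fixed support, recovering $\beta$ times as many nonzeros as $\ell_1$ minimization divides the sparsity that is free of spurious local minimizers by at least about $e^{\beta}$, for large $\beta$. More than two levels of weights cannot improve this trade-off. For the weights $k^a$, spurious local minimizers persist until $m$ has order $s\log^{1+2a}(n/s)$. The sharp constants for global $\ell_p$ minimization also follow.

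**Keywords:** Nonconvex Sorted $\ell_1$, Local Minimizer, Phase Transition, Gaussian Measurements, Sparse Approximation.

## 1 Introduction

Consider the recovery of a sparse vector $x\in\mathbb R^n$ from $Ax$, where $A\in\mathbb R^{m\times n}$ and $m<n$. Huang, Shi and Yan [1] proposed the problem
$$\min_u\ R_\lambda(u):=\sum_{k=1}^n\lambda_k|u|_{[k]}\quad\text{subject to}\quad Au=Ax. \tag{1.1}$$
Here $|u|_{[1]}\ge\dots\ge|u|_{[n]}$ are the sorted magnitudes and $0\le\lambda_1\le\dots\le\lambda_n$. Their new ingredient was the use of more than two distinct weights. They proved that a reweighted $\ell_1$ method stops at a local minimizer, and they reported good recovery in experiments.

Two further properties would turn this into a recovery guarantee. The signal $x$ should be the global minimizer. There should also be no *spurious* local minimizer, that is, none other than $x$. Nonconvexity helps the first property and harms the second. We compute both effects and optimize over the weights.

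Throughout, $A$ has independent $N(0,1)$ entries and $\lambda_m>0$. We put $L=\log(n/m)$ and $\delta_0=L/m$, and assume
$$s\to\infty,\qquad L\to\infty,\qquad s=O(m/L),\qquad \log(m/s)=o(L). \tag{1.2}$$
This covers $m\asymp s\log^b(n/s)$ for every fixed $b\ge1$, whenever $s$ and $n/s$ tend to infinity. The weights may depend on the dimensions.

In the *fixed-support model*, one deterministic set $S_0$ of size $s$ is admissible. In the *uniform model*, every set of size $s$ is admissible. A signal is admissible if it is supported in an admissible set.

Our contributions are as follows.

- We compute, for all weights at once, the least penalty at which the other columns can reproduce the measurements of a sparse vector. The answer comes from the equation $ww'=(w-\ell)^2$, where $\ell$ is the step function formed by the weights (Theorem 1).
- We obtain the threshold for global recovery in the fixed-support model, for weights of moderate range (Theorem 2). We obtain the threshold for spurious local minimizers in both models, for weights that do not jump near rank $m$ (Theorem 3).
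- We find the best trade-off among all weights without such a jump (Theorem 4). In the fixed-support model, measure sparsity in units of the $\ell_1$ threshold $m/(2L)$. Global recovery at sparsity $\beta>1$ forces spurious local minimizers at every sparsity above the number $\alpha^*$ defined by
$$G\big(\sqrt{\beta/\alpha^*}\big)=G\big(\sqrt\beta\big)+\frac\beta2,\qquad G(r)=\log(r-1)-\frac1{r-1}. \tag{1.3}$$
Two-level weights come arbitrarily close to this bound.
- We evaluate the thresholds for spurious local minimizers for power weights and for the multi-level weights of [1]. We also derive the thresholds for global $\ell_p$ minimization (Section 7).

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $a_j$ is the $j$th column of $A$. The vector $u_S$ equals $u$ on $S$ and vanishes elsewhere, and $1_S$ is the indicator vector of $S$. "With high probability" (w.h.p.) means with probability tending to one. Assumption (1.2) implies $s=o(m)$, $\log n=o(m)$ and $\log(n/s)=(1+o(1))L$.

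Let $J(Q)=(Q-1-\log Q)/2$ for $0<Q\le1$, and $J(Q)=0$ for $Q>1$. For $t\ge0$, let $q(t)\in(0,1]$ solve $J(q)=t$. Set $\chi=0$ in the fixed-support model and $\chi=1$ in the uniform model, and put
$$q_0=q(\chi s\delta_0).$$
Thus $q_0=1$ in the fixed-support model, and $q_0$ is bounded away from zero in both models.

### 1.2 Organization

Section 2 reviews related results. Section 3 introduces the differential equation and proves two deterministic bounds, which Section 4 applies to Gaussian matrices. The thresholds are derived in Section 5 and optimized in Section 6. Section 7 gives examples, and Section 8 concludes.

## 2 Previous Works

Iterative support detection [2] and two-level $\ell_1$ minimization [3] are the cases of (1.1) with two distinct weights. The penalty of [2] is also called the trimmed lasso. Yun et al. [4] gave sufficient conditions for its local minimizers to be accurate. Amir, Basri and Nadler [5] proved recovery guarantees that assume successful optimization, and they exhibited poor local minimizers of the penalized problem.

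For general weights, the closest result is due to Tran and Webster [6]. If $\lambda_{s+1}>0$ and $A$ has the $\ell_1$ null space property of order $s$, then every $s$-sparse $x$ is the unique global minimizer of (1.1). This does not quantify the saving in measurements, and it does not concern local minimizers.

For $\ell_1$ minimization with $n/m\to\infty$, Donoho and Tanner [7] found the weak threshold $m\sim2sL$ and the strong threshold $m\sim2esL$. Both constants reappear below for constant weights. For $\ell_p$ minimization, upper and lower bounds are given in [8, 9, 10]. Sharp restricted isometry conditions for the absence of spurious local minimizers are known in low-rank matrix recovery [11, 12]. We know of no published sharp threshold for general sorted weights.

Several of our tools come from elsewhere.

- The construction in Lemma 1 is a damped matching pursuit, similar to the successive encoder for sparse regression codes in [13].
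- Lemma 3(b) is a form of Gluskin's estimate for Gaussian polytopes [14].
- Lemma 3(c) combines a second moment over a sectioned codebook, as in [15], with Frieze's idea of amplifying a small probability by concentration [16].
- The union bound over all initial segments in Lemma 4 follows the generalized random energy model [17].

The main new step is a potential function that makes the construction and the union bound agree for every sequence of weights.

## 3 The Weight Equation

By [1, Theorem 1], $R_\lambda(u)$ is the minimum of $\sum_j\mu_j|u_j|$ over all permutations $\mu$ of $\lambda$. Hence minimizing $R_\lambda$ under $m$ linear equations amounts to solving finitely many linear programs. The minimum is attained at a vector with at most $m$ nonzeros, and its value depends only on $\lambda_1,\dots,\lambda_m$. For $v$ supported in $S$, we study
$$N_\lambda(S,v)=\min\{R_\lambda(u):\ u_S=0,\ Au=Av\}.$$

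Fix $\delta>0$. Let $\ell(t)=0$ for $t\le0$, let $\ell(t)=\lambda_k$ on $((k-1)\delta,k\delta]$ for $k\le m$, and let $\ell(t)=\lambda_m$ for $t>m\delta$. Define a continuous function $w$ by solving backward
$$w'=\frac{(w-\ell)^2}{w},\qquad w(t)=\lambda_m\ \text{ for }t\ge m\delta. \tag{3.1}$$
A positive constant value of $\ell$ is an equilibrium, and $w'=w$ where $\ell=0$. So the solution exists on $\mathbb R$, is positive and nondecreasing, and satisfies $\ell\le w\le\lambda_m$. Moreover, $w(t)=w(0)e^t$ for $t\le0$. Put
$$W_\lambda(\delta)=w(0),\qquad V_\lambda(\delta)=\frac{W_\lambda(\delta)}{\sqrt{2\delta}}.$$
In the variable $t/\delta$, the right side of (3.1) is multiplied by $\delta$. The comparison principle therefore shows that $W_\lambda$ is nonincreasing in $\delta$, and so
$$V_\lambda(b\delta)\le V_\lambda(\delta)/\sqrt b\qquad(b\ge1). \tag{3.2}$$

The next two lemmas show that $V_\lambda$ gives both an upper and a lower bound on the cost of representing a vector.

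**Lemma 1.** *Let $e_j$ be at most $n$ unit vectors in $\mathbb R^m$ such that $\max_j|\langle e_j,z\rangle|\ge\sqrt{2\delta}\,\|z\|$ for all $z$. Then every $z$ can be written as $\sum_ju_je_j$ with $R_\lambda(u)\le V_\lambda(\delta)\|z\|$.*

*Proof.* We may assume $\lambda_k=\lambda_m$ for $k>m$. Write $w_k=w(k\delta)$ and start from $z_0=z$. At step $k\le m$, put
$$\theta=1-\lambda_k/w_k,\qquad \kappa=2\theta-\theta^2,\qquad f_k=\theta\sqrt{2\delta}\,\|z_{k-1}\|.$$
Choose $e\in\{\pm e_j\}$ with $\langle e,z_{k-1}\rangle\ge\sqrt{2\delta}\,\|z_{k-1}\|$, and let $z_k=z_{k-1}-f_ke$. Then $\|z_k\|^2\le(1-2\delta\kappa)\|z_{k-1}\|^2$, so
$$\|z_k\|\le(1-\delta\kappa)\|z_{k-1}\|. \tag{3.3}$$
The function $(w-\lambda_k)^2/w$ increases for $w\ge\lambda_k$, so $w_{k-1}\ge(1-\delta\theta^2)w_k$. Therefore
$$w_{k-1}\|z_{k-1}\|-w_k\|z_k\|\ \ge\ 2\delta\theta(1-\theta)w_k\|z_{k-1}\|=\sqrt{2\delta}\,\lambda_kf_k.$$

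By separation, the convex hull of the $\pm e_j$ contains the ball of radius $\sqrt{2\delta}$. Thus $z_m$ has a representation with $\ell_1$ norm at most $\|z_m\|/\sqrt{2\delta}$. Add it to the $m$ steps, and assign the weights to the indices in order of first use. An index used at step $k$ receives a weight at most $\lambda_k$. The total cost is at most
$$\sum_{k\le m}\lambda_kf_k+\frac{\lambda_m\|z_m\|}{\sqrt{2\delta}}\le\frac{w_0\|z\|}{\sqrt{2\delta}}.\qquad\square$$

For a unit vector $e$ and $z\notin\mathbb Re$, define
$$\tau(z,e)=\log\frac{\|z\|}{\operatorname{dist}(z,\mathbb Re)}.$$

**Lemma 2.** *Let $z_k=z_{k-1}+u_ke_k$ for $1\le k\le K\le m$, where the $e_k$ are unit vectors and $z_{k-1}\notin\mathbb Re_k$. Suppose that $|u_k|\le f_k$ and $f_1\ge\dots\ge f_K$. Suppose also that, for some $E\ge0$, the numbers $\tau_k=\tau(z_{k-1},e_k)$ satisfy*
$$\tau_1+\dots+\tau_k\le E+k\delta\qquad(k\le K).$$
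*Then*
$$\sqrt{2\delta}\sum_{k\le K}\lambda_kf_k\ \ge\ e^{-E}W_\lambda(\delta)\|z_0\|-\lambda_m\|z_K\|.$$

*Proof.* Part I: one step. Let $z'=z+ue$ and $\tau=\tau(z,e)$. We show that, for every $t$,
$$w(t)\|z\|-w(t+\tau)\|z'\|\le|u|\Big(2\int_t^{t+\tau}\ell^2\Big)^{1/2}. \tag{3.4}$$
This is clear if $\|z'\|\ge\|z\|$. Otherwise $\|z'\|=e^{-\kappa\tau}\|z\|$ with $0<\kappa\le1$, because $z$ and $z'$ have the same distance to $\mathbb Re$.

Write $\kappa=2\theta-\theta^2$ with $0<\theta\le1$, and put $r(t')=\|z\|e^{-\kappa(t'-t)}$. From $(w-\ell-\theta w)^2\ge0$ we get $w'\ge\kappa w-2\theta\ell$, that is, $(wr)'\ge-2\theta\ell r$. Integrate and apply the Cauchy–Schwarz inequality. It remains to show that
$$2\theta^2\int_t^{t+\tau}r^2=\frac{\theta}{2-\theta}\big(\|z\|^2-\|z'\|^2\big)\le u^2.$$

Let $P=|\langle z,e\rangle|$ and $P'=|\langle z',e\rangle|$. Then
$$P^2=\|z\|^2(1-e^{-2\tau}),\qquad P'^2=\|z\|^2(e^{-2\kappa\tau}-e^{-2\tau}).$$
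Convexity gives $e^{-2\kappa\tau}\le1-\kappa+\kappa e^{-2\tau}$, and hence $P'\le(1-\theta)P$. Equivalently, $\theta(P+P')\le(2-\theta)(P-P')$. Thus
$$\frac{\theta}{2-\theta}(P^2-P'^2)\le(P-P')^2\le u^2.$$
Since $P^2-P'^2=\|z\|^2-\|z'\|^2$, this proves (3.4).

Part II: summation. Put $t_k=-E+\tau_1+\dots+\tau_k$, so that $t_k\le k\delta$, and let $b_k=(2\int_{t_{k-1}}^{t_k}\ell^2)^{1/2}$. Summing (3.4) gives
$$e^{-E}W_\lambda(\delta)\|z_0\|-\lambda_m\|z_K\|\le\sum_kf_kb_k.$$
Since $\ell\le\lambda_i$ on $(-\infty,t_i]$, the Cauchy–Schwarz inequality yields, for every $k$,
$$\sum_{i\le k}b_i\le\Big(\sum_{i\le k}\lambda_i\Big)^{1/2}\Big(2\int_{-E}^{k\delta}\ell\Big)^{1/2}=\sqrt{2\delta}\sum_{i\le k}\lambda_i.$$
The $f_k$ are nonnegative and nonincreasing, so summation by parts finishes the proof. $\square$

## 4 Gaussian Null Spaces

We now show that a Gaussian matrix meets the hypotheses of both lemmas with $\delta$ close to $\delta_0$. None of the events involved depends on $\lambda$.

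**Lemma 3.** *Assume (1.2) and fix $\eta\in(0,1)$. The following hold w.h.p.*

*(a) All column norms of $A$, and all singular values of the submatrix $A_{S_0}$, are $(1+o(1))\sqrt m$. Every submatrix with at most $2m$ columns has norm $O(\sqrt{mL})$.*

*(b) The normalized columns in a prescribed set of at least $n/2$ indices satisfy the hypothesis of Lemma 1 with $\delta=(1-\eta)\delta_0$.*

*(c) Some $S\subset\{1,\dots,\lfloor n/2\rfloor\}$ of size $s$ has $\|A1_S\|^2\le(q(s\delta_0)+o(1))\,ms$.*

*Proof.* Part (a) follows from a union bound and a standard estimate. The singular values of an $m\times k$ Gaussian matrix lie between $\sqrt m-\sqrt k-t$ and $\sqrt m+\sqrt k+t$ with probability at least $1-2e^{-t^2/2}$.

For (b) we use the $\varepsilon$-net theorem for halfspaces [18]. It states that, for $p\le1/2$ and an absolute constant $C$, a sample of at least $C(m/p)\log(1/p)$ independent points in $\mathbb R^m$ meets every halfspace of probability at least $p$, except with probability $e^{-m}$. The halfspaces $\{a:\langle a,z\rangle\ge\sqrt{(2-\eta)L}\}$ with $\|z\|=1$ have probability $p=e^{-(1-\eta/2+o(1))L}$. We have at least $me^L/2$ columns, which is enough. Now normalize using (a).

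For (c), write $q=q(s\delta_0)$, so that $mJ(q)=sL$. Form $s$ disjoint groups of $M=\lfloor n/(2s)\rfloor\ge e^L$ columns. Let $X$ count the sets $S$ that contain one column from each group and satisfy $\|A1_S\|^2\le qms$. By the chi-square density and Stirling's formula, each set is counted with probability $e^{-sL-o(m)}$.

If two sets share $rs$ columns, their normalized sums have correlation $r$. Apply Chernoff's bound to the sum of the two squared norms. For every $y\ge0$, both sets are counted with probability at most
$$e^{yqm}\big((1+y)^2-r^2y^2\big)^{-m/2}.$$
Take $y=(2-r)y_0/2$, where $y_0=1/q-1$. From $(1+r)(2-r)\ge2$ and Taylor's theorem,
$$(1+y)^2-r^2y^2\ \ge\ 1+(2-r)y_0+\tfrac12(2-r)(1-r)y_0^2\ \ge\ (1+y_0)^{2-r}.$$
The joint probability is therefore at most $e^{-(2-r)sL}$. It follows that
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le e^{o(m)}\sum_{k=0}^s\binom skM^{-k}e^{kL}\le2^se^{o(m)}=e^{o(m)}.$$

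Hence $\mathbb P(X>0)\ge e^{-o(m)}$. The minimum of $\|A1_S\|/\sqrt s$ over the sets considered is a $1$-Lipschitz function of $A$. By Gaussian concentration, its mean is at most $\sqrt{qm}+o(\sqrt m)$, and the same bound then holds w.h.p. $\square$

For the lower bound, fix $\eta\in(0,1)$ and put $c_1=\eta/8$ and $\zeta=e^{-c_1L}/\sqrt m$. A *path of length $k\le m$* is a pair $(S,g)$ in which $S$ is admissible, $g\in\zeta\mathbb Z^n$, $\|g\|\le1$, $g_S\ne0$, and $g$ has $k$ nonzeros outside $S$. List their indices as $j_1,\dots,j_k$ in order of decreasing magnitude, breaking ties by index. Define
$$z_0=Ag_S,\quad z_i=z_{i-1}+g_{j_i}a_{j_i},\quad \tau_i=\tau\Big(z_{i-1},\frac{a_{j_i}}{\|a_{j_i}\|}\Big),\quad Q=\frac{\|z_0\|^2}{m\|g_S\|^2}.$$

**Lemma 4.** *Assume (1.2). W.h.p., every path of every length $k\in\{0,\dots,m\}$ satisfies*
$$J(Q)+\tau_1+\dots+\tau_k\le\big((\chi+\eta)s+(1+\eta)k\big)\delta_0.$$

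*Proof.* Fix a path. Each step uses a fresh column, so $Q,\tau_1,\dots,\tau_k$ are independent by rotation invariance.

The variable $e^{-2\tau_i}$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. This law dominates $\mathrm{Beta}(\frac{m-1}2,1)$, because their likelihood ratio is increasing. Thus $\mathbb P((m-1)\tau_i>t)\le e^{-t}$. The chi-square Chernoff bound gives the same tail for $(m-1)J(Q)$. Each of these $k+1$ variables $Y$ therefore has $\mathbb Ee^{(1-c_1)Y}\le1/c_1$. So the path violates the claim with probability at most
$$c_1^{-k-1}\exp\Big(-(1-c_1)(1-\tfrac1m)\big((\chi+\eta)s+(1+\eta)k\big)L\Big).$$

Since $\binom nk\le(n/s)^ke^s$, the index sets can be chosen in at most $\exp((\chi s+k)L+o(L)(s+k))$ ways. In dimension $d=s+k$, a volume comparison bounds the number of grid points in the unit ball by
$$\big(C/(\zeta\sqrt d)\big)^d\le\big(Ce^{c_1L}\sqrt{m/s}\big)^d=e^{(c_1+o(1))Ld}.$$
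The total failure probability is at most $\sum_{k\ge0}e^{-(\eta-3c_1-o(1))L(s+k)}$, which tends to zero. $\square$

**Theorem 1.** *Assume (1.2) and fix $\varepsilon\in(0,1)$. There is $c>0$ such that, in either model, the following hold w.h.p. for all weights $\lambda$ simultaneously.*

*(a) For every admissible $S$ and every $v$ supported in $S$,*
$$N_\lambda(S,v)\ge\Big(\sqrt{q_0}\,V_\lambda((1+\varepsilon)\delta_0)-\lambda_m\sqrt s\,e^{-cL}\Big)\|v\|.$$

*(b) For some admissible $S$ and $v=1_S$,*
$$N_\lambda(S,v)\le\sqrt{q_0}\,V_\lambda((1-\varepsilon)\delta_0)\,\|v\|.$$
*In the fixed-support model, this holds for every $v$ supported in $S_0$.*

*Proof.* Part I: the upper bound. Apply Lemma 1 to $z=Av$ with $\delta=(1-\varepsilon/2)\delta_0$. In the fixed-support model, use the columns outside $S_0$. In the uniform model, take $S$ from Lemma 3(c) and use the last $\lceil n/2\rceil$ columns. In both cases $\|Av\|\le(1+o(1))\sqrt{q_0m}\,\|v\|$. Divide the coefficients by the column norms, and absorb the factor $1+o(1)$ using (3.2).

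Part II: the lower bound when $h_S$ is not too small. It suffices to bound $R_\lambda(h_{S^c})/\|h_S\|$ from below for unit vectors $h\in\ker A$ with at most $m$ nonzeros outside $S$. Assume first that
$$\|h_S\|\ge\sqrt{q_1s/(2m)},\qquad\text{where }q_1=q(s\delta_0). \tag{4.1}$$
Round $h$ toward zero to a point $g\in\zeta\mathbb Z^n$. Then $\|h-g\|\le\sqrt2e^{-c_1L}$. Consequently $\|g_S\|=(1-o(1))\|h_S\|$ and $\|Ag\|=O(\sqrt{mL}\,e^{-c_1L})$.

Every initial segment of the path $(S,g)$ is again a path. By Lemma 4, we may apply Lemma 2 with
$$\delta=(1+\eta)\delta_0,\qquad E=B-J(Q)\ge0,\qquad B=(\chi+\eta)s\delta_0,$$
and with $f_k=|g_{j_k}|\max_j\|a_j\|$. The function $e^{J(Q)}\sqrt Q$ is increasing, since it equals $e^{(Q-1)/2}$ for $Q\le1$. Also, $J(Q)\le B$ means $Q\ge q(B)$. Hence $e^{-E}\sqrt Q\ge\sqrt{q(B)}$. Using $R_\lambda(g_{S^c})\le R_\lambda(h_{S^c})$, we obtain
$$\frac{R_\lambda(h_{S^c})}{\|h_S\|}\ge(1-o(1))\sqrt{q(B)}\,V_\lambda((1+\eta)\delta_0)-O\Big(\lambda_m\sqrt s\,\frac ms\,e^{-c_1L}\Big).$$

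Since $s\delta_0$ is bounded, $q(B)/q_0\to1$ uniformly as $\eta\to0$. By (3.2), a small fixed $\eta$ makes the first term at least $\sqrt{q_0}\,V_\lambda((1+\varepsilon)\delta_0)$. By (1.2), the error is $o(\lambda_m\sqrt s\,e^{-cL})$ with $c=c_1/2$.

Part III: removal of (4.1). Let $S'$ index the $s$ largest entries of $h$. Then $h$ has at most $m$ nonzeros outside $S'$, and
$$R_\lambda(h_{S^c})\ge R_\lambda(h_{S'^c}),\qquad \|h_{S'}\|\ge\max\big\{\|h_S\|,\sqrt{s/(2m)}\big\}.$$
In the uniform model, Part II for $S'$ proves (a), which is trivial when its right side is negative. In the fixed-support model, failure of (4.1) gives $\|h_S\|\le\sqrt{q_1}\,\|h_{S'}\|$. The uniform version of Part II for $S'$ then proves (a), with the error multiplied by the bounded factor $q_1^{-1/2}$. $\square$

## 5 Global and Local Minimizers

A competitor of $x$ may interleave its entries on the support with its other entries in any order. The threshold for global recovery is a minimum over these interleavings.

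Suppose $\Lambda=\lambda_1+\dots+\lambda_s>0$. For a set $I$ of $s$ ranks, let $\lambda_I$ and $\lambda_{I^c}$ be the nondecreasing lists of the weights inside and outside $I$. Let $y_I=\min(\lambda_I,t_I)$ componentwise, where $t_I>0$ is chosen so that the entries of $y_I$ sum to $\Lambda$. Define
$$\Theta_\lambda(\delta)=\min_{|I|=s}\frac{V_{\lambda_{I^c}}(\delta)}{\|y_I\|}.$$

**Theorem 2.** *Assume (1.2) and $\lambda_{m+s}\le e^{o(L)}\Lambda/s$, and fix $\varepsilon\in(0,1)$.*

*(a) If $\Theta_\lambda((1+\varepsilon)\delta_0)\ge1$, then w.h.p. every $x$ supported in $S_0$ is the unique global minimizer of (1.1).*

*(b) If $\Theta_\lambda((1-\varepsilon)\delta_0)\le1$, then w.h.p. no $x$ with support $S_0$ and nonzero entries $\pm1$ is a global minimizer.*

*Proof.* Write $S=S_0$. The permutation formula gives
$$R_\lambda(u)=\min_I\big[R_{\lambda_I}(u_S)+R_{\lambda_{I^c}}(u_{S^c})\big],$$
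where each penalty acts on the corresponding subvector.

(a) Let $u=x+h$ with $0\ne h\in\ker A$. Fix $I$ and write $y=y_I$. We have $y_k\ge\lambda_k$ as long as $\lambda_k\le t_I$, and $y_k<\lambda_k$ afterward. The totals over $k\le s$ agree. So the partial sums of $y$ dominate those of $\lambda$, and $R_y(x_S)\ge R_\lambda(x)$. As $R_y$ is $\|y\|$-Lipschitz,
$$R_{\lambda_I}(u_S)\ge R_y(u_S)\ge R_\lambda(x)-\|y\|\,\|h_S\|.$$

Apply Theorem 1(a) to $\lambda_{I^c}$ with $\varepsilon/2$. Its error term is $o(\|y\|)$, because $\|y\|\ge\Lambda/\sqrt s$. By (3.2), $R_{\lambda_{I^c}}(h_{S^c})>\|y\|\,\|h_S\|$ when $h_S\ne0$. This also holds when $h_S=0$, since almost surely every nonzero kernel vector has more than $m$ nonzeros. Hence $R_\lambda(u)>R_\lambda(x)$.

(b) Take a minimizing $I$, and write $y=y_I$ and $t=t_I$. Index the entries of $y$ by $S$, and put $v_j=x_jy_j/t$. Each $y_j$ equals either its weight in $\lambda_I$ or $t$. Therefore
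$$R_{\lambda_I}(x-v)\le\sum_jy_j(1-y_j/t)=\Lambda-\|y\|^2/t.$$
Theorem 1(b) with $\varepsilon/2$ and (3.2) give a vector $u'$ that vanishes on $S$ and satisfies $Au'=Av$ and $R_{\lambda_{I^c}}(u')<\|y\|\,\|v\|=\|y\|^2/t$. Then $x-v+u'$ is feasible, and its penalty is less than $\Lambda=R_\lambda(x)$. $\square$

We turn to local minimizers. Almost surely, every $m$ columns of $A$ are linearly independent. Also, almost surely no $y\in\mathbb R^m$ satisfies $|\langle a_{j_k},y\rangle|=\lambda_k$ for $k=1,\dots,m+1$ with distinct indices $j_k$. The reason is that a fixed nonzero vector almost surely lies outside the range of an $(m+1)\times m$ Gaussian matrix. Call $A$ *generic* if it has both properties. Define
$$\rho_S=\min\{R_\lambda(h_{S^c}):\ h\in\ker A,\ \|h_S\|_1=1\}.$$
This minimum is attained, since it is the least value of finitely many linear programs.

**Lemma 5.** *Let $A$ be generic and $|S|=s\le m$.*

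*(a) If $\rho_S>\lambda_{m+1}$, then no $x$ supported in $S$ has a spurious local minimizer.*

*(b) If $\rho_S\le\lambda_{m+2-s}$, then some $x$ supported in $S$ has a spurious local minimizer that vanishes on $S$.*

*Proof.* (a) Let $u$ be a local minimizer with support $T$, and let $\mu$ assign the weights according to the ranks of $u$. The convex function $\sum_j\mu_j|u'_j|$ of $u'$ majorizes $R_\lambda$ and agrees with it at $u$. So $u$ minimizes this function on the feasible set. Hence some $y$ satisfies $\langle a_j,y\rangle=\mu_j\operatorname{sign}u_j$ on $T$, and genericity gives $|T|\le m$.

Suppose $h=x-u\ne0$. Consider the cone of $g\in\ker A$ such that, for every $j\notin T$, either $g_j=0$ or $g_jh_j>0$. It is polyhedral and contains $h$. It is pointed because the columns in $T$ are independent. On this cone,
$$\varphi(g)=\sum_{j\in T}\mu_j\operatorname{sign}(u_j)\,g_j+\lambda_{m+1}\|g_{T^c}\|_1$$
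is linear.

A generator $g$ of an extreme ray has $|T\cup\operatorname{supp}g|\le m+1$. Otherwise those columns would have a kernel of dimension at least two, and $g$ would not be extreme. So the new entries of $u+tg$ can be given ranks at most $m+1$, and $R_\lambda(u+tg)\le R_\lambda(u)+t\varphi(g)$ for small $t>0$. Thus $\varphi\ge0$ on the extreme rays, and $\varphi(h)\ge0$. Since $h=-u$ outside $S$,
$$0\le\varphi(h)\le\lambda_{m+1}\|h_S\|_1-R_\lambda(h_{S^c}).$$
This forces $h_S=0$. But then $h$ is supported in $T$, so $h=0$, a contradiction.

(b) Let $h$ attain $\rho_S$, and put $x=-h_S$ and $u=h_{S^c}$. Then $Au=Ax$, and $u$ has at least $m+1-s$ nonzeros. Let $g\in\ker A$ be small. In $u+g$, the entries on $S$ have ranks at least $m+2-s$, and deleting them cannot increase the weight of any other entry. Therefore
$$\begin{aligned}R_\lambda(u+g)&\ge R_\lambda((h+g)_{S^c})+\lambda_{m+2-s}\|g_S\|_1\\&\ge\rho_S(1-\|g_S\|_1)+\lambda_{m+2-s}\|g_S\|_1\ \ge\ R_\lambda(u).\qquad\square\end{aligned}$$

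**Theorem 3.** *Assume (1.2), fix $\varepsilon\in(0,1)$, and consider either model.*

*(a) If $\sqrt{q_0}\,V_\lambda((1+\varepsilon)\delta_0)\ge\sqrt s\,\lambda_{m+1}$, then w.h.p. every admissible $x$ is the only local minimizer of (1.1).*

*(b) If $\sqrt{q_0}\,V_\lambda((1-\varepsilon)\delta_0)\le\sqrt s\,\lambda_{m+2-s}$, then w.h.p. some admissible $x$ has a spurious local minimizer whose support is disjoint from its own.*

*Proof.* For (a), Theorem 1(a) with $\varepsilon/2$, inequality (3.2) and $\|v\|_1\le\sqrt s\,\|v\|$ give $\rho_S>\lambda_{m+1}$ for every admissible $S$. For (b), Theorem 1(b) gives $\rho_S\le\lambda_{m+2-s}$ for some admissible $S$. Apply Lemma 5, and recall that (1.1) always has a minimizer. $\square$

**Remark 1.** The two conditions match when $\lambda_{m+2-s}=(1-o(1))\lambda_{m+1}$. For constant weights, the boundary is $q_0=2s\delta_0$. This gives $m=2sL$ and $m=2esL$ in the two models, in agreement with [7].

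**Remark 2.** In case (a), the reweighted method of [1] returns $x$ from every starting point, by [1, Theorem 2]. In case (b), the spurious point solves every weighted subproblem generated at that point. The signal in (b) may depend on $A$, and we do not claim that the method reaches the spurious point from the $\ell_1$ solution.

## 6 Optimal Weights

We now ask how well one sequence of weights can serve both purposes. Let $L\to\infty$ and $m/L\to\infty$. For fixed $\gamma>0$, put
$$s_\gamma=\Big\lfloor\frac{\gamma m}{2L}\Big\rfloor,\qquad \hat\gamma=\frac{\gamma}{q(\chi\gamma/2)}.$$
Then $s_\gamma$ satisfies (1.2), and the $\ell_1$ threshold is $\hat\gamma=1$ in both models. In the fixed-support model, one support is prescribed for each sparsity.

The function $G$ in (1.3) is an increasing bijection from $(1,\infty)$ onto $\mathbb R$. For $\hat\beta>1$, define $\omega_*\in(0,1)$ by
$$G(1/\omega_*)=G\big(\hat\beta^{1/2}\big)+\beta/2.$$

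**Theorem 4.** *Consider either model, and fix $\alpha,\beta>0$ with $\hat\beta>1$.*

*(a) Suppose $\hat\alpha>\omega_*^2\hat\beta$, and let $\lambda$ be any weights with $\lambda_{m+2-s_\alpha}\ge(1-o(1))\lambda_m$. Then w.h.p. some admissible $s_\beta$-sparse signal is not a global minimizer, or some admissible $s_\alpha$-sparse signal has a spurious local minimizer.*

*(b) Suppose $\hat\alpha<\omega_*^2\hat\beta$. Then there are two-level weights for which, w.h.p., every admissible $s_\beta$-sparse signal is the unique global minimizer and every admissible $s_\alpha$-sparse signal is the only local minimizer.*

*Proof.* Let $\lambda^\omega$ equal $\omega$ on the first $s_\beta$ ranks and $1$ afterward. For $0<\omega<1$, equation (3.1) on the first level reads $\frac d{dt}G(w/\omega)=1$. Hence $W_{\lambda^\omega}((1\pm\varepsilon)\delta_0)$ has a limit, and as $\varepsilon\to0$ this limit tends to the number $W_\omega$ defined by
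$$G(1/\omega)-G(W_\omega/\omega)=\beta/2.$$
The ratio $W_\omega/\omega$ is continuous and strictly decreasing in $\omega$, and it equals $\hat\beta^{1/2}$ at $\omega_*$. By Theorem 1, for the weights $\lambda^\omega$ at sparsity $s_\gamma$,
$$\min_S\rho_S\quad\text{and}\quad\min_S\frac{N_{\lambda^\omega}(S,1_S)}{s_\gamma}\quad\text{both tend in probability to}\quad\frac{W_\omega}{\hat\gamma^{1/2}}. \tag{6.1}$$
The minima are over admissible sets.

(a) Choose $\omega_1\in(\omega_*,1)$ so close to $\omega_*$ that $W_{\omega_1}<\hat\alpha^{1/2}$. Note that $W_{\omega_1}<\omega_1\hat\beta^{1/2}$. Normalize $\lambda_m=1$, and let $\omega$ be the mean of $\lambda_1,\dots,\lambda_{s_\beta}$. By Chebyshev's sum inequality, $R_\lambda\le R_{\lambda^\omega}$ on vectors with at most $m$ nonzeros. Thus $N_\lambda\le N_{\lambda^\omega}$.

- Case I: $\omega\le\omega_1$. Then $N_\lambda\le N_{\lambda^{\omega_1}}$. By (6.1), w.h.p. some admissible $S$ of size $s_\alpha$ has $\rho_S\le W_{\omega_1}/\hat\alpha^{1/2}+o(1)<\lambda_{m+2-s_\alpha}$ for the weights $\lambda$. Lemma 5(b) gives a spurious local minimizer.
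- Case II: $\omega>\omega_1$. Then $N_\lambda\le(\omega/\omega_1)N_{\lambda^{\omega_1}}$. By (6.1), w.h.p. some admissible $S$ of size $s_\beta$ has $N_\lambda(S,1_S)<\omega s_\beta=R_\lambda(1_S)$. So $1_S$ is not a global minimizer.

(b) Choose $\omega<\omega_*$ so close to $\omega_*$ that $W_\omega>\hat\alpha^{1/2}$, and take $\lambda=\lambda^\omega$. The claim at sparsity $s_\alpha$ follows from (6.1) and Lemma 5(a).

At sparsity $s_\beta$, (6.1) gives $\rho_S>\omega$ for all admissible $S$, w.h.p. Write
$$R_\lambda(u)=\omega\|u\|_1+(1-\omega)\sum_{k>s_\beta}|u|_{[k]}.$$
For $x$ supported in $S$ and $0\ne h\in\ker A$, this gives
$$R_\lambda(x+h)\ge R_\lambda(x)-\omega\|h_S\|_1+R_\lambda(h_{S^c})>R_\lambda(x).\qquad\square$$

**Remark 3.** In the fixed-support model, the boundary $\alpha^*(\beta)=\omega_*^2\beta$ is the one in (1.3). It satisfies $\alpha^*(2)\approx0.81$, $\alpha^*(4)\approx0.19$ and $\alpha^*(\beta)\sim e^{-\beta}$ as $\beta\to\infty$. So doubling the recoverable sparsity costs little, while large gains have an exponential cost however many levels are used.

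## 7 Examples

We begin with the weights $\lambda_k=k^a$. For $a=1$, this is an instance of the SMAP penalty listed in [1].

Let $w_T$ solve $w'=(w-\min(t,T)^a)^2/w$ on $[0,\infty)$, with $w=T^a$ for $t\ge T$. By comparison, $w_T(0)$ is nondecreasing in $T$. The inequality $w'\ge w-2t^a$ gives $w_T(0)\le2\int_0^\infty t^ae^{-t}dt$. Hence $c_a=\lim_{T\to\infty}w_T(0)$ is positive and finite.

**Corollary 1.** *Assume (1.2), and fix $a>0$ and $\varepsilon\in(0,1)$. Let $\lambda_k=k^a$ and*
$$m_a=2c_a^{-2}\,s\log^{1+2a}(n/s).$$
*In either model, w.h.p. no admissible signal has a spurious local minimizer if $m\ge(1+\varepsilon)m_a$, and w.h.p. some admissible signal has one if $m\le(1-\varepsilon)m_a$.*

*Proof.* Let $\delta$ be a constant multiple of $\delta_0$, so that $\delta\to0$ and $T=m\delta\to\infty$. For $t>0$, the function $\delta^a\ell(t)$ lies between $\min(t,T)^a$ and $\min(t+\delta,T)^a$. By comparison,
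$$w_T(0)\le\delta^aW_\lambda(\delta)\le w_T(\delta)\le e^\delta w_T(0).$$
For fixed $b>0$, it follows that
$$\frac{V_\lambda(b\delta_0)^2}{s\,m^{2a}}=(1+o(1))\,b^{-1-2a}\frac m{m_a}.$$
We always have $q_0\le1$, and $q_0\to1$ when $m\ge m_a$. Apply Theorem 3. $\square$

By [6, 7], these weights achieve uniform global recovery with $(2e+o(1))sL$ measurements. Removing their spurious local minimizers therefore takes at least a factor of order $\log^{2a}(n/s)$ more.

**Remark 4.** The multi-level weights in the experiments of [1] are $\lambda_k=e^{-r(K-k)/K}$ for $k\le K$ and $\lambda_k=1$ afterward. Fix $r$ and take $K=\lfloor m/3\rfloor$, the value used there when the $\ell_1$ solution has $m$ nonzeros. For $\delta\asymp\delta_0$, the maximum $\ell_*$ of $\ell$ on $[0,\sqrt L]$ is $e^{-r}+o(1)$. On that interval $w'\ge(w-\ell_*)_+^2$, so $\lambda_1\le w(0)\le\ell_*+L^{-1/2}$. By Theorem 3, spurious local minimizers disappear in the fixed-support model at $m\sim2e^{2r}sL$.

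The method of [1] was proposed as an alternative to $\ell_p$ minimization, which assigns weights by value. Theorem 1 covers that method too, because it allows weights that depend on $A$. For $0<p<1$, put
$$\theta=\frac{2(1-p)}{2-p},\qquad C_p=\frac{2^{p/2}\,\theta^{p-1}}{p(2-\theta)}.$$

**Corollary 2.** *Assume (1.2) and $s\delta_0\to t>0$, fix $p\in(0,1)$, and consider either model. If*
$$t^{1-p/2}<q(\chi t)^{p/2}C_p,$$
*then w.h.p. every admissible $x$ is the unique global minimizer of $\|u\|_p^p$ subject to $Au=Ax$. If the reverse strict inequality holds, then w.h.p. some admissible $x$ is not a global minimizer.*

*Proof.* Part I: failure. Take $S$ and the columns as in Part I of the proof of Theorem 1, and let $v=1_S/\sqrt s$ and $\delta=(1-\varepsilon)\delta_0$. Run the steps of Lemma 1 on $Av$ indefinitely, with the constant value $\theta$. Use (3.3), the subadditivity of $|\cdot|^p$, and $(1-\delta\kappa)^p\le1-p\delta\kappa$. We obtain a vector $u$ with $u_S=0$, $Au=Av$ and
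$$\|u\|_p^p\le(1+o(1))\frac{(\theta\sqrt{2\delta q_0})^p}{p\delta\theta(2-\theta)}=(1+o(1))\,q_0^{p/2}C_p\,\delta^{p/2-1}.$$
For small $\varepsilon$, this is less than $s^{1-p/2}=\|v\|_p^p$.

Part II: success. Let $v$ be a unit vector supported in an admissible $S$. Let $u$ minimize $\|u\|_p^p$ subject to $u_S=0$ and $Au=Av$. By concavity on orthants, we may assume that $u$ has at most $m$ nonzeros. With $c$ from Theorem 1, put
$$\xi=s^{-1/2}e^{-cL/2},\qquad\lambda_k=(|u|_{[k]}+\xi)^{p-1},\qquad r=\frac p{1-p},\qquad P=\sum_{k\le m}\lambda_k^{-r}.$$
Then $R_\lambda(u)\le P\le\|u\|_p^p+o(s^{1-p/2})$. The error term in Theorem 1(a) is also $o(s^{1-p/2})$.

Let $\delta=(1+\varepsilon)\delta_0$ and $M=\max_{0\le y\le1}y^r(1-y)^2=(1-\theta)^r\theta^2$. On $(0,m\delta)$, equation (3.1) gives
$$-(w^{-r})'=rw^{-r}(1-\ell/w)^2\le rM\ell^{-r}.$$
Since $\lambda_m^{-r}\le P/m$, integration yields $W_\lambda(\delta)^{-r}\le(rM\delta+1/m)P$. Insert this in Theorem 1(a), and use $1/m=o(\delta)$ and $2^{-p/2}(rM)^{p-1}=C_p$. The result is
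$$\|u\|_p^p\ge(1-o(1))\,q_0^{p/2}C_p\,\delta^{p/2-1}.$$
For small $\varepsilon$, this exceeds $s^{1-p/2}\ge\|v\|_p^p$. Hence $\|h_{S^c}\|_p^p>\|h_S\|_p^p$ for all nonzero $h\in\ker A$. It follows that $\|x+h\|_p^p>\|x\|_p^p$ for every $x$ supported in $S$. $\square$

For example, the fixed-support threshold of $\ell_{1/2}$ minimization is $m\sim C_{1/2}^{-4/3}sL\approx0.353\,sL$.

## 8 Conclusion

For noiseless Gaussian measurements in the regime (1.2), equation (3.1) governs nonconvex sorted $\ell_1$ minimization with general weights. Under the stated conditions on the weights, it gives sharp thresholds for global recovery on a fixed support and for spurious local minimizers in both models. The best trade-off between these two properties is explicit, and two levels already achieve it. Any advantage of further levels must therefore come from effects outside these worst-case thresholds, such as the amplitudes of typical signals or the choice of starting point. Noisy measurements and the regime $m\asymp n$ are not covered here.
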